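# A Sharp Upload Threshold for Personalized Federated Linear Regression: Communication, Robustness, and Fairness under Worst-Case Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many bits each client must upload to benefit from personalized federated learning when heterogeneity has no prescribed form. We study linear regression with orthogonal design, unit Gaussian noise per coordinate, and client parameters in $[-1,1]^d$ drawn from an unknown member of a known finite class. Computation and downlink are unrestricted. The number $N$ of clients is at least a fixed polynomial in $d$ and the log-size of the class, and at most $e^d$. The worst-case threshold is $\frac14\log_2(d/\log N)$ bits *per coordinate*. Above it, clients come within $o(d)$ of the loss of an oracle that knows their population. Below it, on an explicit class, no interactive protocol improves on local training by more than $o(d)$, although every parameter in that class is only a $d$-bit string. Now let any fixed fraction less than one of the clients, chosen in advance, be Byzantine. The threshold is unchanged for interactive protocols, while for one-round protocols $\log N$ is replaced by $\min\{\log N,\sqrt d\}$. The robust protocol also gives every sufficiently large group drawn from the class its own oracle loss, up to $o(d)$.

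**Keywords:** personalized federated learning, communication complexity, Byzantine robustness, fairness, empirical Bayes

## 1. Introduction

In personalized federated learning (FL), a client with little data learns from other clients which models are plausible, and uses its own data to choose among them. Uplinks are slow, some clients may be malicious, and minority groups should not be sacrificed to the average.

Han et al. (2024) asked whether these three demands can be met together. Their method `lp-proj` uploads a $d_{\rm sub}$-dimensional projection of each model. In their analysis of linear regression, where heterogeneity is spread evenly over coordinates, it retains a fraction $d_{\rm sub}/d$ of the gain that uncompressed shrinkage has over local training. That analysis concerns one algorithm and one kind of shared structure, a common center. It leaves a more basic question open:

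*How much must each client upload, under any algorithm, to obtain the full benefit of collaboration, and how much do robustness and fairness add?*

We answer this question in their linear model, allowing the clients to share any structure of bounded description length. As the budget crosses a threshold, the worst-case benefit of collaboration goes from none to all. The thresholds, in bits per coordinate, are as follows (Theorem 15).

| | One round | Interactive |
|---|---|---|
| All clients honest | $\frac14\log_2\frac{d}{\log N}$ | $\frac14\log_2\frac{d}{\log N}$ |
| Fixed Byzantine fraction in $(0,1)$ | $\frac14\log_2\frac{d}{\min\{\log N,\sqrt d\}}$ | $\frac14\log_2\frac{d}{\log N}$ |

Three consequences stand out.

- **Linear upload can be useless.** Any constant number of bits per coordinate gives no asymptotic gain on our hard class, even with $e^{o(d)}$ honest clients. With polynomially many clients, $(\frac14+o(1))d\log_2d$ bits are necessary and sufficient.
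- **Robustness and group fairness do not move the threshold when $\log N\le\sqrt d$.** This holds even with a Byzantine majority.
- **In larger networks, interaction matters exactly when there are adversaries.** One-round robust protocols stall at $\frac18\log_2d$ bits per coordinate, whereas interactive ones keep improving with $N$.

The formula has a short explanation. Compression to $b$ bits per coordinate destroys about $d4^{-b}$ nats of information about a client's parameter. The information in a client's data fluctuates, and the luckiest of $N$ clients has a surplus of about $\sqrt{d\log N}$. A population that is barely decodable from raw data stays invisible to the server until the surplus covers the loss.

These results are information-theoretic and worst-case. Our protocols are not computationally efficient, the budget is a cap on each client rather than an average, and particular classes may allow much more compression.

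Section 2 discusses earlier work. Section 3 gives the model and the algorithm, and Section 4 states the results. The proofs are in the appendices.

## 2. Related Work

### 2.1 Personalized Federated Learning

Chen et al. (2021) compare local and global training in a minimax sense. Ozkara et al. (2023) treat personalization as empirical Bayes, including under communication constraints. We use the Bayes-oracle benchmark of nonparametric empirical Bayes (Jiang and Zhang, 2009).

The closest precedent for our hard instances is Romanov et al. (2022), who relate the centralized learning of random Gaussian mixtures to channel capacity. The jump of the estimation error of a random code at capacity is known (Merhav et al., 2010). Lemma 12 is a version of it.

### 2.2 Communication-Efficient Federated Learning

For estimating a shared Gaussian mean, a constant number of bits per coordinate gives the centralized rate, and more clients compensate for fewer bits (Zhang et al., 2013; Barnes et al., 2020). Parity learning can require a number of bits per sample that is linear in $d$ (Steinhardt et al., 2016). Our bound is superlinear and has a sharp leading constant.

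Its proof combines soft covering (Han and Verdú, 1993; Cuff, 2016) with a tail bound for compression by an encoder that does not know the codebook. The latter setting is known as oblivious relaying (Sanderovich et al., 2008).

### 2.3 Robust Federated Learning

Robust personalization has been studied for Gaussian mixtures (Managoli et al., 2025) and shared representations (Toso et al., 2026). Jung and Gao (2026) treat empirical Bayes under contamination. Rammal et al. (2024) and Gupta et al. (2025) combine compression and robustness for training one global model.

Cheu et al. (2021) and Acharya et al. (2021) show that privacy and communication constraints strengthen manipulation attacks on non-interactive distribution estimation. Our handling of a dishonest majority follows the idea of list-decodable learning with a little trusted data (Charikar et al., 2017). To our knowledge, none of the four thresholds above was previously known.

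### 2.4 Fairness in Federated Learning

Li et al. (2021) and Han et al. (2024) measure fairness by the variance of client losses. We use a different, group-wise criterion: each large group should do nearly as well as if its own population were known.

## 3. Methodology

In the linear model of Han et al. (2024, Section 4.2), the local least-squares estimate is a sufficient statistic, and excess test loss is proportional to squared parameter error. We fix the scale so that client $k$ holds
$$X_k=\theta_k+Z_k,\qquad Z_k\sim\mathcal N(0,I_d),\qquad\theta_k\in\Theta=[-1,1]^d,$$
with independent noises.

**Assumption 1 (Population)** *A finite class $\mathcal G$ of distributions on $\Theta$ is known, with $\log|\mathcal G|\le S$ and $S\ge1$. The honest clients' parameters are i.i.d. from an unknown $G\in\mathcal G$.*

For example, $\mathcal G$ may consist of all populations generated by circuits of a given polynomial size.

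**Assumption 2 (Adversary)** *The constant $\alpha\in(0,1]$ is known. Before data and coins are drawn, the adversary chooses an honest set $\mathcal H$ with $|\mathcal H|\ge\alpha N$. It knows $G$, sees all data and messages, and controls the other clients.*

**Definition 1 ($B$-bit protocol)** *A randomized server sends arbitrary messages and adaptively requests bits, at most $B$ from each client over the whole run. An honest client computes its replies and its final model $\hat\theta_k$ from its data, its coins, and the messages it receives. The protocol has one round if all requests are issued before any reply arrives.*

Projection onto $\Theta$ never increases the loss, so we take $\hat\theta_k\in\Theta$. Losses are then at most $4d$.

**Definition 2 (Regret)** *Let $\operatorname{mmse}(G)=\mathbb E\|\theta-\mathbb E[\theta\mid X]\|^2$ for $\theta\sim G$. The regret of a protocol is*
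$$\sup_{G\in\mathcal G,\ \text{adversary}}\Big\{\mathbb E\frac1{|\mathcal H|}\sum_{k\in\mathcal H}\|\hat\theta_k-\theta_k\|^2-\operatorname{mmse}(G)\Big\}.$$

The local rule $\hat\theta_k=\tanh X_k$, applied coordinatewise, has risk at most $r_0d$ on all of $\Theta$ (Casella and Strawderman, 1981). Here $r_0\approx0.45$ is the Bayes risk for one uniform sign in unit noise. Thus regret $r_0d$ requires no communication.

We write $\varphi_s$ for the density of $\mathcal N(0,sI_d)$ and put $f_{G,s}=G*\varphi_s$. Densities are identified with measures, and $\log$ is the natural logarithm. Constants $C$ depend at most on $\alpha$, and $d$ is large given $\alpha$.

### 3.1 The Algorithm

With a Byzantine majority, the server cannot identify $G$. It instead builds a density $q$ that covers the honest data, in the sense that $\mathrm{KL}(f_{G,1}\|q)\le\kappa$ for a small $\kappa$. Each client then draws $s$ uniformly from $(0,\sqrt\kappa\,d^{-3/4})$, draws $Y\sim\mathcal N(X_k,sI_d)$, and outputs
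$$\hat\theta_k=\operatorname{Proj}_\Theta\big(Y+(1+s)\nabla\log(q*\varphi_s)(Y)\big).\tag{1}$$

Given a number of rounds $1\le R\le d$ and a resolution $0<\Delta\le1/10$, set
$$\Lambda=1+\frac{4dR}\alpha,\qquad\Gamma=e^{4d\Delta^2}(2\Lambda d^3)^R,\qquad\beta=\frac1{d^3\Gamma},\qquad\kappa=\frac{\log\Gamma+7}R.$$
The server maintains a density $\nu_t$. With $q_t=\nu_t*\varphi_\Delta$, define the channels
$$K_0(v\mid x)=\varphi_\Delta(v-x),\qquad K_t(v\mid x)=\frac{\nu_t(v)\varphi_\Delta(x-v)}{q_t(x)}\quad(t\ge1).$$
Their output densities under $H\in\mathcal G$ are $g_{H,t}=\int K_t(\cdot\mid x)f_{H,1}(x)\,dx$.

**Algorithm 1** `envelope`

1. Set $\nu_0=\varphi_4$. Assign each client independently to a uniform round in $\{0,\dots,R-1\}$.
2. For $t=0,\dots,R-1$:
   - (a) Each client of round $t$ conveys one report drawn from $K_t(\cdot\mid X_k)$.
   - (b) The server sets $u=(\nu_t+\varphi_4)/2$.
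   - (c) Call $H\in\mathcal G$ *eligible* if $A=\{g_{H,t}>2u\}$ satisfies $g_{H,t}(A)\ge\beta$ and contains at least $\frac{\alpha N}{2R}g_{H,t}(A)$ of this round's reports. While an eligible $H$ exists, choose one and replace $u$ by $g_{H,t}$ on $A$.
   - (d) Set $\nu_{t+1}=u/\int u$.
3. Broadcast $q=\frac1R\sum_{t=1}^Rq_t$. Every client applies (1).

### 3.2 Properties of the Algorithm

**Communication.** Each client uploads once, using rejection sampling (cf. Harsha et al., 2010). The server sends it fresh i.i.d. proposals from $\nu_t$, and it returns the index of the first accepted one. If the index does not fit in $B$ bits, it returns a default value.

**Robustness.** Step (c) only increases $u$, and every increase must be supported by reports. Byzantine reports can therefore dilute the honest population by a polynomial factor per round, but cannot erase it.

**Fairness.** Any group of at least $\alpha N$ protocol-following clients drawn from a member of $\mathcal G$ can play the role of $\mathcal H$. Theorem 7 thus bounds the expected loss of every such group against its own oracle. Nobody needs to know the groups.

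## 4. Theoretical Analysis

### 4.1 Upper Bounds

The first lemma holds for arbitrary reports.

**Lemma 3 (Bounded mass)** *Step (c) stops after at most $\Lambda/\beta$ updates, with $\int u\le\Lambda$. Moreover, $\varphi_4/(2\Lambda)\le\nu_t\le4^{dt}\varphi_4$ and $f_{H,1}\le2\Lambda e^dq_t$ for all $t$ and $H$.*

Let $A_t=\{g_{G,t}>2u\}$, with $u$ taken at the end of round $t$. We say that a run *covers* $G$ if $g_{G,t}(A_t)<\beta$ for all $t<R$.

**Lemma 4 (Progress)** *If a run covers $G$, then $\mathrm{KL}(f_{G,1}\|q)\le\kappa$.*

The proof adapts the telescoping analysis of EM (Csiszár and Tusnády, 1984) to contaminated updates.

**Lemma 5 (Personalization)** *Let $q$ be a fixed density with finite second moment and $\mathrm{KL}(f_{G,1}\|q)\le\kappa\le d$. Then rule (1) has risk at most $\operatorname{mmse}(G)+9d^{3/4}\sqrt\kappa$.*

**Lemma 6 (Message length)** *There is an absolute constant $C_0$ such that, if*
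$$B\ge\tfrac d2\log_2(C_0/\Delta),\tag{2}$$
*then each honest index overflows with probability at most $2e^{-2d}$.*

**Theorem 7 (Robust protocol)** *Suppose that Assumptions 1 and 2 and (2) hold, and that $Se^{8d\Delta^2}d^{CR}\le N\le e^d$. Then Algorithm 1 has regret at most*
$$Cd^{3/4}\big(d\Delta^2/R+\log d\big)^{1/2}.$$

For one round, this is $o(d)$ only when $d\Delta^2=o(\sqrt d)$. Without adversaries, the restriction can be removed by extrapolating in the noise level, an idea going back to Cook and Stefanski (1994).

**Lemma 8 (Extrapolation)** *For $\Delta\le1/10$, any integer $m\ge\max\{1,40d\Delta^2\}$, and any $G,H$,*
$$\mathrm{TV}(f_{G,1},f_{H,1})\le2^{-m}+(4e)^m\,\mathrm{TV}(f_{G,1+\Delta},f_{H,1+\Delta}).$$

**Theorem 9 (Honest clients)** *Suppose that Assumption 1 and (2) hold, $\Delta\le1/10$, $\alpha=1$, and $Se^{Cd\Delta^2}d^C\le N\le e^d$. Then some one-round protocol has regret at most $Cd^{3/4}$.*

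### 4.2 Lower Bounds

Identify $\{\pm1\}^d$ with the field of $2^d$ elements. For each $j\le d$, fix a subset $D_j$ of size $2^j$. Let $\mathcal G^*$ consist of the laws of $h(z)$, where $z$ is uniform on some $D_j$ and $h$ is a polynomial of degree at most $2d$. Then $\log|\mathcal G^*|\le2d^2$. The values of a uniformly random $h$ are uniform and $(2d+1)$-wise independent.

Let $\pi$ be uniform on $\{\pm1\}^d$. Let $I\approx0.337$ be the mutual information, in nats, between a uniform sign and its observation in unit noise. A *$B$-bit encoder* is a family of at most $2^B$ functions $W_\tau:\mathbb R^d\to[0,1]$ that sum to one. Put
$$p_\tau(\theta)=\mathbb E\,W_\tau(\theta+Z),\qquad\bar p_\tau=\mathbb E_\pi\,p_\tau(\theta).$$

The next lemma is the main step. It gives both the amount of information that every encoder loses and the probability of escaping that loss.

**Lemma 10 (Information loss)** *There are absolute constants $c_0,c_1\in(0,1/8]$ with the following property. Set*
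$$\gamma=c_04^{-B/d},\qquad\delta=e^{-c_1d\gamma^2},\qquad L=e^{d(I-\gamma)}.$$
*Then every $B$-bit encoder satisfies $\sum_\tau\mathbb E_\pi\big[p_\tau\mathbf 1\{p_\tau\ge L\bar p_\tau\}\big]\le\delta$.*

A *code* is a list of $M$ points of $\{\pm1\}^d$. We identify it with its empirical distribution $G$, and write $P_G(\tau)=\mathbb E_Gp_\tau$.

**Lemma 11 (Invisible codes)** *Suppose $d\gamma^2\ge1$. Let $G$ have $M\ge\frac14e^{d(I-\gamma/2)}$ uniform, $2d$-wise independent codewords. For each fixed $B$-bit encoder, $\mathrm{TV}(P_G,\bar p)\le3\delta$ with probability at least $1-e^{-3d}$.*

**Lemma 12 (Oracle loss)** *Let $G$ have $M=e^{dI+g}$ uniform, pairwise independent codewords. If $g/\sqrt d\to-\infty$, then $\mathbb E\operatorname{mmse}(G)=o(d)$. If $g/\sqrt d\to\infty$, then $\mathbb E\operatorname{mmse}(G)=(r_0-o(1))d$.*

**Theorem 13 (All protocols)** *Let $N\ge d$ and $c_1d\gamma^2\ge2\log N$. Every $B$-bit protocol has regret at least $(r_0-o(1))d$ on $\mathcal G^*$, even if all clients are honest.*

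Byzantine clients can do more. They can imitate the rare informative messages of about $1/\delta$ decoy populations at once.

**Theorem 14 (One round with adversaries)** *Let $\alpha<1$, $d\le N\le e^d$, and $\sqrt d\,\gamma^2\to\infty$. Every one-round $B$-bit protocol has regret at least $(r_0-o(1))d$ on $\mathcal G^*$.*

### 4.3 The Threshold

**Theorem 15 (Main result)** *Fix $\alpha\in(0,1]$ and let $d\to\infty$ under Assumptions 1 and 2, with $S\ge2d^2$ and $(dS)^C\le N\le e^d$. Consider either one-round or interactive protocols. Put*
$$b^*=\frac14\log_2\frac d{\ell^*},\qquad\ell^*=\begin{cases}\min\{\log N,\sqrt d\}&\text{for one round and }\alpha<1,\\ \log N&\text{otherwise.}\end{cases}$$

*(a) If $B/d-b^*\to\infty$, then for every class with $\log|\mathcal G|\le S$, the optimal regret is $o(d)$.*

*(b) If $B/d-b^*\to-\infty$, then the optimal regret on $\mathcal G^*$ is $(r_0-o(1))d$, as it is without communication.*

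**Proof** For (a), take $\Delta=C_04^{-B/d}$. Then $d\Delta^2=o(\ell^*)$ and $\Delta\to0$. If $\alpha=1$, use Theorem 9. Otherwise use Theorem 7, with $R=1$ in the one-round case and $R=\lceil d\Delta^2/\log d\rceil$ in the interactive case. The sample-size conditions hold because $d\Delta^2=o(\log N)$ and $N\ge(dS)^C$.

For (b), we have $d\gamma^2/\ell^*\to\infty$. Apply Theorem 13 along the dimensions where $\ell^*=\log N$, and Theorem 14 along the others. Local training gives the matching upper bound. ∎

Except for one-round protocols with $\alpha<1$ and $\log N\ne o(\sqrt d)$, the same proof needs only a large constant gap between $B/d$ and $b^*$. The whole transition then takes place within $O(1)$ bits per coordinate.

## 5. Conclusion

In federated linear regression with worst-case heterogeneity, personalization has a sharp upload threshold, which can far exceed the description length of a client's model. Byzantine robustness and group fairness leave it unchanged, except for one-round protocols in very large networks. In those networks we have not determined the robust threshold for a fixed number $R\ge2$ of rounds. It also remains open which classes permit a smaller upload, and when the guarantees can be attained efficiently.

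## Appendix A. Proofs of the Upper Bounds

### A.1 Some Useful Results

Completing the square gives, for $s<s'$,
$$\varphi_s(y-x)\le(s'/s)^{d/2}e^{\|x\|^2/(2(s'-s))}\varphi_{s'}(y).\tag{3}$$
In particular,
$$f_{H,s}\le e^d\varphi_{s'}\qquad\text{for }s\in[1,1.1],\ s'\in[4,4.1].\tag{4}$$
A Gaussian integral gives, for $|a|,|b|<1$,
$$\int\frac{\varphi_{s(1+a)}\,\varphi_{s(1+b)}}{\varphi_s}=(1-ab)^{-d/2}.\tag{5}$$

We use two published results.

- **Mismatched estimation** (Verdú, 2010), written in terms of scores. For densities $f,q$ on $\mathbb R^d$ with finite second moments, let $J(s)=\int(f*\varphi_s)\big\|\nabla\log\frac{f*\varphi_s}{q*\varphi_s}\big\|^2$. Then $\int_0^\infty J(s)\,ds=2\,\mathrm{KL}(f\|q)$.
- **Minimum-distance estimation** (Devroye and Lugosi, 2001, Chapters 6–7). From $N$ i.i.d. samples of one of at most $e^S$ known densities, one can select a member with expected total variation error at most $C\sqrt{S/N}$.

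### A.2 Proof of Lemma 3

We use induction on $t$. The bounds on $\nu_0$ are immediate. The lower bound on $\nu_t$ gives $q_t\ge\varphi_{4+\Delta}/(2\Lambda)$, so $f_{H,1}\le2\Lambda e^dq_t$ by (4). Hence $g_{H,t}\le2\Lambda e^d\nu_t$ for $t\ge1$. For $t=0$, this follows directly from (4).

Let $u_0=(\nu_t+\varphi_4)/2$. Since $4\Lambda e^d\le4^d$ for large $d$, we have $u_0\le u\le4^du_0$ throughout step (c). Each update more than doubles $u$ on its set $A$, so each report lies in at most $2d$ of these sets. Eligibility then gives
$$\sum_{\text{updates}}g_{H,t}(A)\le\frac{2R}{\alpha N}\cdot2dN=\Lambda-1.$$
Thus there are at most $\Lambda/\beta$ updates, and $1\le\int u\le\Lambda$. The bounds on $\nu_{t+1}$ follow. ∎

### A.3 Proof of Lemma 4

Fix a covering run. Write $f=f_{G,1}$, $F=f_{G,1-\Delta}$, and $g_t=g_{G,t}$ for $0\le t\le R$. Let $(V,X)$ be a fresh pair with density $F(v)\varphi_\Delta(x-v)$, so that $X\sim f$. Define
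$$a_t(v)=\log\frac{F(v)}{g_t(v)},\qquad b_t(v)=\mathbb E\Big[\log\frac{f(X)}{q_t(X)}\,\Big|\,V=v\Big].$$
Then $\mathbb Eb_t(V)=\mathrm{KL}(f\|q_t)$, and $b_t\le2d$ by Lemma 3.

For $t\ge1$, Jensen's inequality gives
$$g_t(v)=\nu_t(v)\,\mathbb E\big[f(X)/q_t(X)\mid V=v\big]\ge\nu_t(v)e^{b_t(v)}.$$
Outside $A_{t-1}$ we also have $\nu_t\ge g_{t-1}/(2\Lambda)$. Therefore
$$a_t\le a_{t-1}-b_t+\log(2\Lambda)\qquad\text{outside }A_{t-1}.\tag{6}$$

We next show that $V$ rarely lies in any $A_t$. By (5) and the joint convexity of $(x,y)\mapsto x^2/y$,
$$\mathbb Ee^{a_0(V)}=\int F^2/f_{G,1+\Delta}\le(1-4\Delta^2)^{-d/2}\le e^{4d\Delta^2}.$$
Also $\mathbb Ee^{-b_t(V)}\le\mathbb E[q_t(X)/f(X)]=1$. By Markov's inequality, except with probability $(R+1)/d^3$,
$$a_0(V)\le4d\Delta^2+3\log d\quad\text{and}\quad b_t(V)\ge-3\log d\ \text{ for }1\le t\le R.\tag{7}$$
Suppose (7) holds and $t<R$ is the first index with $V\in A_t$. Then (6) gives $F(V)\le\Gamma g_t(V)$. For each $t$, this event therefore has probability at most $\Gamma g_t(A_t)\le d^{-3}$.

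So with probability at least $1-3/d^2$, (7) holds and $V$ avoids every $A_t$. On that event, summing (6) gives
$$\sum_{t=1}^Rb_t(V)\le\log\Gamma-a_R(V)\le\log\Gamma+e^{-a_R(V)}.$$
Since $\mathbb Ee^{-a_R(V)}=\int g_R=1$, we obtain
$$\sum_{t=1}^R\mathrm{KL}(f\|q_t)\le\log\Gamma+1+2dR\cdot\frac3{d^2}\le\log\Gamma+7.$$
Convexity of KL completes the proof. ∎

### A.4 Proof of Lemma 5

Put $\eta=\sqrt\kappa\,d^{-3/4}\le1$. Given $s$, Tweedie's formula says $\mathbb E[\theta\mid Y]=Y+(1+s)\nabla\log f_{G,1+s}(Y)$. The risk of (1) is thus at most
$$\mathbb E\|\theta-\mathbb E[\theta\mid Y]\|^2+(1+s)^2J(s).$$
Applying the unit-noise Bayes rule to $Y$ bounds the first term by $\operatorname{mmse}(G)+4d\,\mathrm{TV}(\varphi_{1+s},\varphi_1)$. Pinsker's inequality gives $\mathrm{TV}(\varphi_{1+s},\varphi_1)\le s\sqrt d/2$. Averaging over $s$ and using the mismatched estimation identity, the excess risk is at most $d^{3/2}\eta+8\kappa/\eta=9d^{3/4}\sqrt\kappa$. ∎

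### A.5 Proof of Lemma 6

Gaussian concentration gives $\|X_k\|\le4\sqrt d$ except with probability $e^{-2d}$. On this event,
$$\sup_vK_t(v\mid X_k)/\nu_t(v)\le(C'/\Delta)^{d/2}$$
for an absolute $C'$. For $t=0$ this follows from (3), and for $t\ge1$ from $q_t\ge\varphi_{4+\Delta}/(2\Lambda)$. The accepted index is geometric with mean equal to this supremum. Take $C_0=e^4C'$ and apply Markov's inequality. ∎

### A.6 Proof of Theorem 7

By Lemma 6 and $N\le e^d$, overflow changes the risk by at most $8de^{-d}$. We may therefore assume that honest reports are exact.

The sequences of populations chosen in step (c) determine all $\nu_t$, all $A_t$, and $q$. Call these sequences the *record* of the run. By Lemma 3, at most $T=\exp(2SR\Lambda/\beta)$ records are possible. We take union bounds over records, which accounts for any dependence of the attack on the honest data.

For every honest client, draw in advance a report for each possible pair $(t,\nu_t)$, independently given its data. Using these reports when they are needed leaves the law of the run unchanged.

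Fix a record and a round $t$. The number of honest reports of that round in $A_t$ is binomial with mean at least $\alpha Ng_{G,t}(A_t)/R$. If $g_{G,t}(A_t)\ge\beta$, Chernoff's bound shows that $G$ is still eligible except with probability $e^{-\alpha N\beta/(8R)}$. A round cannot end while $G$ is eligible. Hence the run covers $G$ except with probability $RTe^{-\alpha N\beta/(8R)}$.

For a fixed $q$, the honest losses under (1) are i.i.d. in $[0,4d]$. By Hoeffding's inequality, except with probability $Te^{-\alpha N/(8d^2)}$, their average exceeds its mean by at most one for every record.

Both failure probabilities are at most $1/d$ when $N\ge CSR^2\Lambda d^2/\beta^2$. The assumed lower bound on $N$ implies this. Lemmas 4 and 5 now bound the regret by $9d^{3/4}\sqrt\kappa+O(1)$, and $\kappa\le4d\Delta^2/R+C\log d$. ∎

### A.7 Proofs of Lemma 8 and Theorem 9

**Lemma 8.** Fix a measurable set $A$, and let $D(s)=f_{G,s}(A)-f_{H,s}(A)$. Differentiate (5) $m$ times in each of $a$ and $b$ at zero. For $s\ge1$, this gives
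$$\int(\partial_s^m\varphi_s)^2/\varphi_s\le m!\,(d/2+m)^m.$$
Since $\partial_s^m\varphi_s$ integrates to zero, Cauchy–Schwarz gives
$$|D^{(m)}(s)|\le\|\partial_s^m\varphi_s\|_1\le\sqrt{m!\,(d/2+m)^m}.$$

Interpolate $D$ at the nodes $s_j=1+\Delta(m+j)/m$, $0\le j<m$, and evaluate at $s=1$. The Lagrange remainder is at most
$$(2\Delta)^m\sqrt{\frac{(d/2+m)^m}{m!}}\le\Big(4e\Delta^2\Big(\frac d{2m}+1\Big)\Big)^{m/2}\le2^{-m}.$$
The absolute values of the interpolation weights sum to at most
$$\sum_{j<m}\frac{(2m)^{m-1}}{j!\,(m-1-j)!}\le(4e)^m.$$
Finally, $|D(s_j)|\le\mathrm{TV}(f_{G,1+\Delta},f_{H,1+\Delta})$ by data processing. ∎

**Theorem 9.** All clients report through $K_0$. Up to the negligible overflow event, the reports are i.i.d. from $f_{G,1+\Delta}$. Let $\hat G$ be the minimum-distance estimate. Apply Lemma 8 with $m=\lceil40d\Delta^2+2\log_2d\rceil$. The bound on $N$ gives $\mathbb E\,\mathrm{TV}(f_{G,1},f_{\hat G,1})\le2/d^2$, so this distance is at most $1/d$ except with probability $2/d$.

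Broadcast $q=(f_{\hat G,1}+\varphi_4)/2$. By (4), $f_{G,1}\le2e^dq$ everywhere. On the event above, the set $\{f_{G,1}>4q\}$ has $f_{G,1}$-mass at most $2/d$. Hence $\mathrm{KL}(f_{G,1}\|q)\le5$. Use (1) with $\kappa=5$, Lemma 5, and the Hoeffding bound of A.6 over the $|\mathcal G|$ possible values of $q$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Lemma 10

We prove a one-dimensional norm inequality and then tensorize it. Let $\varphi$ be the standard normal density on $\mathbb R$. Let $\lambda\in(0,1]$ and $r=1+\lambda$, and write $\|\cdot\|_r$ for the norm under uniform signs. Define
$$n(x)=\|\varphi(x-\cdot)\|_r,\qquad z=\int n,\qquad\mu=n/z,\qquad k_x(\theta)=\frac{\varphi(x-\theta)}{n(x)}.$$
Then $z\ge1$, $\|k_x\|_r=1$, and $0\le k_x\le2$.

The information density $\imath=\log(1+\theta\tanh X)$ has mean $I$ and finite variance, and is at most $\log2$. Jensen's inequality and the bound $e^y\le1+y+y^2$ for $y\le1$ give
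$$z\le(\mathbb Ee^{\lambda\imath})^{1/r}\le\exp\big((\lambda I+C_1\lambda^2)/r\big)\tag{8}$$
for an absolute $C_1\ge1$.

**One dimension.** Put $\psi(x)=k_x(1)=e^x(\cosh rx)^{-1/r}$. Then
$$\psi'(x)=\psi(x)(1-\tanh rx)\ge e^{-6|x|},\qquad\mu(x)\le\max_{\theta=\pm1}\varphi(x-\theta).$$
So the law of $\psi$ under $\mu$ has a density bounded by an absolute constant.

Let $w\ge0$ satisfy $\int w\,d\mu=1$, and put $\rho=w\mu$. The second derivative of $y^r$ is at least $\lambda/2$ on $(0,2]$. Therefore
$$\|\mathbb E_\rho k_x\|_r^r\le1-\tfrac\lambda8\operatorname{Var}_\rho\psi.\tag{9}$$
Apply the variational inequality $\mathrm{KL}(\rho\|\mu)\ge\mathbb E_\rho U-\log\mathbb E_\mu e^U$ to $U=-(\psi-\mathbb E_\rho\psi)^2/(8\gamma)$. The bounded density of $\psi$ gives an absolute $C_2$ with
$$\mathrm{KL}(\rho\|\mu)\ge-\frac{\operatorname{Var}_\rho\psi}{8\gamma}-\frac12\log(C_2\gamma).\tag{10}$$
Set $\omega=\lambda\gamma/r$ and $r'=1/(1-\omega)$, so that $1<r'\le r$. Jensen's inequality gives $\omega\,\mathrm{KL}(\rho\|\mu)\le\log\|w\|_{L^{r'}(\mu)}$. Combining this with (9) and (10),
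$$\Big\|\int w(x)k_x\,d\mu(x)\Big\|_r\le(C_2\gamma)^{\omega/2}\|w\|_{L^{r'}(\mu)}.\tag{11}$$
By homogeneity, (11) holds for all $w\ge0$.

**Tensorization.** Since $r'\le r$, Minkowski's integral inequality lets us apply (11) one coordinate at a time, as in the standard proof of hypercontractivity. As $0\le W_\tau\le1$, we get
$$\|p_\tau\|_{L^r(\pi)}\le z^d(C_2\gamma)^{\omega d/2}\Big(\int W_\tau\,d\mu^{\otimes d}\Big)^{1-\omega}.$$
The integrals sum to one, so their $(1-\omega)$-th powers sum to at most $2^{B\omega}$. Choose $c_0\le e^{-4}/C_2$, which makes $2^B(C_2\gamma)^{d/2}\le e^{-2d}$. With (8),
$$\sum_\tau\|p_\tau\|_{L^r(\pi)}\le\exp\Big(\frac{\lambda d}r(I-2\gamma+C_1\lambda)\Big).$$

**The tail.** Discard outcomes with $\bar p_\tau=0$. Markov's inequality gives $\pi(p_\tau\ge L\bar p_\tau)\le1/L$. By Hölder's inequality, the sum in the lemma is at most
$$L^{-\lambda/r}\sum_\tau\|p_\tau\|_{L^r(\pi)}\le\exp\Big(-\frac{\lambda d}r(\gamma-C_1\lambda)\Big).$$
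Take $\lambda=\gamma/(2C_1)$ and $c_1=1/(8C_1)$. ∎

### B.2 Proof of Lemma 11

We use the following inequality of Bellare and Rompel (1994). If $U$ is a sum of $t$-wise independent $[0,1]$-valued variables and $t\ge4$ is even, then
$$\mathbb P(|U-\mathbb EU|\ge a)\le8\Big(\frac{t\,\mathbb EU+t^2}{a^2}\Big)^{t/2}.$$
Take $t=2d$. Suppose $\mathbb EU\le Q$, where $Q\ge M/L\ge\frac14e^{d\gamma/2}$. Since $d\gamma\ge\sqrt d$, we have $Q\ge t$ and $\delta^2Q\ge\frac14e^{\sqrt d/4}$. Thus
$$\mathbb P(U\ge\mathbb EU+\delta Q)\le8\big(16d\,e^{-\sqrt d/4}\big)^d.\tag{12}$$

Split $p_\tau$ into its light part $p_\tau\mathbf 1\{p_\tau<L\bar p_\tau\}$ and the remaining heavy part.

- For each $\tau$, apply (12) to the light part divided by $L\bar p_\tau$, summed over codewords, with $Q=M/L$. Outside the exceptional event, the $G$-average of the light part is at most $(1+\delta)\bar p_\tau$.
- The sum of the heavy parts over $\tau$ lies in $[0,1]$, and its $\pi$-mean is at most $\delta$ by Lemma 10. Applying (12) with $Q=M$ bounds its $G$-average by $2\delta$.

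Together these give $\sum_\tau(P_G(\tau)-\bar p_\tau)_+\le3\delta$. There are at most $2^B+1\le d^{d/4}+1$ exceptional events, so their total probability is at most $e^{-3d}$. ∎

### B.3 Proof of Lemma 12

Let $\theta^{(i)}$ be the codewords, and put $L_i=\varphi_1(X-\theta^{(i)})/f_{\pi,1}(X)$. For the transmitted index, $\log L_i$ has mean $dI$ and variance $O(d)$. By Chebyshev's inequality, it is within $|g|/2$ of $dI$ with probability $1-o(1)$.

If $g<0$, output any codeword with $L_i\ge e^{dI+g/2}$. By pairwise independence, every other index has $\mathbb EL_i=1$. So a wrong index passes with probability at most $e^{g/2}$, and the risk is $o(d)$.

If $g>0$, let $U=\mathbb E[\theta\mid X,G]-\tanh X$. Marginally $\theta\sim\pi$, so
$$r_0d-\mathbb E\operatorname{mmse}(G)=\mathbb E\|U\|^2\le2\sqrt d\,\mathbb E\|U\|.$$
Let $\mathbb E_0$ be the expectation when $X\sim f_{\pi,1}$ is independent of the code. Bayes' formula gives
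$$\mathbb E\|U\|=\mathbb E_0\Big\|\frac1M\sum_iL_i(\theta^{(i)}-\tanh X)\Big\|.$$
Given $X$, the summands are centered and pairwise independent. Split each according to whether $L_i\le e^{dI+g/2}$, and center both parts. The first parts contribute at most $2\sqrt d\,e^{-g/4}$, by their second moments. The second parts contribute at most $4\sqrt d\,\mathbb E_0[L_1\mathbf 1\{L_1>e^{dI+g/2}\}]$, which is $o(\sqrt d)$ by the Chebyshev bound above. ∎

### B.4 Proof of Theorem 13

Draw $G\in\mathcal G^*$ using a uniform polynomial, with $M$ the largest power of two not exceeding $e^{d(I-\gamma/2)}$. Since $d\gamma^2\to\infty$, Lemma 12 gives $\mathbb E\operatorname{mmse}(G)=o(d)$.

Fix a client $j$, and let $\mathbb P$ be the real experiment. Let $\mathbb Q$ be the experiment in which $\theta_j\sim G$ but all other parameters are drawn independently from $\pi$. Under $\mathbb Q$, $\theta_j$ is marginally uniform and the other clients' data are independent of $(\theta_j,X_j)$. So client $j$ has risk at least $r_0d$.

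We compare the two laws of the tuple consisting of $G$, the server's coins, client $j$'s parameter, data and coins, and the transcript. For a conversation $\tau$ with client $k$, let $W^k_\tau(x)$ be the probability that the client, holding $x$ and receiving the messages in $\tau$, gives the replies in $\tau$. Given the rest of the tuple, the probability of a transcript factors over clients. The likelihood ratio is therefore $\prod_{k\ne j}\xi_k$, where $\xi_k=P_G^k(\tau_k)/\bar p^{\,k}_{\tau_k}$. Hence
$$\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb Q}\Big(1-\prod_{k\ne j}\xi_k\Big)_+\le\sum_{k\ne j}\mathbb E_{\mathbb Q}(1-\xi_k)_+.$$

Fix $k\neq j$. Under $\mathbb Q$, condition on the server's coins, on the data and coins of all clients except $k$, and on the index and value of client $j$'s codeword. The conversation with $k$ becomes a fixed $B$-bit encoder. Its outcome has law $\bar p^{\,k}$ and is independent of $G$. So the conditional mean of $(1-\xi_k)_+$ equals that of $\mathrm{TV}(P_G^k,\bar p^{\,k})$.

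The other $M-1$ codewords remain uniform and $2d$-wise independent. Lemma 11 bounds this mean by $3\delta+e^{-3d}+1/M\le4\delta$. Thus $\mathrm{TV}(\mathbb P,\mathbb Q)\le4N\delta\le4/N$, and every client has real risk at least $r_0d-16d/N$. ∎

### B.5 Proof of Theorem 14

Put $\varepsilon=(1-\alpha)/2$ and $K=\lfloor\varepsilon/(3\delta)\rfloor$. Let $M$ be the largest power of two not exceeding $\exp(dI-c_1d\gamma^2/2)$. Draw independent codes $G_1,\dots,G_K\in\mathcal G^*$ of size $M$, each from a uniform polynomial. The true population is $G_J$, where $J$ is uniform. Let $\bar G$ be the concatenation of all $K$ codes.

We have $\log K=c_1d\gamma^2-O(1)$ and $d\gamma^2/\sqrt d\to\infty$. Lemma 12 gives
$$\mathbb E\operatorname{mmse}(G_J)=o(d),\qquad\mathbb E\operatorname{mmse}(\bar G)=(r_0-o(1))d.\tag{13}$$

In a one-round protocol, the server's coins determine all encoders, independently of the codes. By Lemma 11, except with probability $NKe^{-3d}\le e^{-d}$,
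$$\mathrm{TV}(P^k_{G_i},\bar p^{\,k})\le3\delta\qquad\text{for all }i\le K,\ k\le N.$$
On this event, the function $\max_iP^k_{G_i}$ has total mass at most $1+3K\delta\le1/(1-\varepsilon)$. Normalize it to a distribution $Q^k$. Then $Q^k\ge(1-\varepsilon)P^k_{G_i}$ for every $i$.

The adversary marks each client in advance, independently with probability $\varepsilon$. A marked client $k$ sends a message drawn from
$$\big(Q^k-(1-\varepsilon)P^k_{G_J}\big)/\varepsilon.$$
Given the codes, the server's coins and $J$, the messages are then independent with laws $Q^k$. These laws do not depend on $J$.

Condition on client $j$ being unmarked, and reveal to it all $K$ codes and the server's coins. Its parameter has law $\bar G$, and the other messages are conditionally independent of $(\theta_j,X_j)$. On the event above, its risk is therefore at least $\operatorname{mmse}(\bar G)$.

The fraction of marked clients tends to $\varepsilon$ in probability. If it exceeds $1-\alpha$, the adversary corrupts nobody. This modification, and replacing $|\mathcal H|$ by $(1-\varepsilon)N$ in the average, each change the risk by $o(d)$. The theorem follows from (13). ∎
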